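# A SHARP CONDITION FOR LOCAL AND SUPERLINEAR CONVERGENCE OF STRUCTURED RANK-TWO SECANT METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract** Yabe and Yamaki (1996) proved local and q-superlinear convergence of the structured Broyden family with bounded parameters. We extend their theorem to symmetric rank-two secant updates with a general scale vector and possibly unbounded parameters. Their setting is retained: unit steps, a positive definite Hessian at the solution, Hölder continuity, accurate secant data, and a good initial point and matrix. Let $\alpha$ bound the tangent of the angle between the scale vector and the step in the variable metric, and let $\beta$ bound a normalized Broyden parameter. In two or more variables, these bounds guarantee local q-superlinear convergence if and only if $(1+\alpha)(1+\alpha+\beta)<2$. Under this condition the error ratios are summable, the matrices converge, and a sufficiently small fixed relative error is allowed in every correction. In particular, scale vectors may vary arbitrarily within any fixed angle smaller than $\pi/8$. Alternatively, the Broyden parameter may be as large as $\tau/\sqrt{\mu_k}$ in modulus for any fixed $\tau<1$, where $-1/\mu_k$ is the value that makes the update singular. Both constants are best possible.

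## 1. Introduction

We study the unconstrained problem

$$\min_{x\in R^n} f(x),\qquad \nabla^2 f(x)=C(x)+G(x), \tag{1.1}$$

where the symmetric matrix $C(x)$ is available and $G(x)$ is costly. A structured quasi-Newton method keeps a symmetric approximation $A_k$ to $G(x_k)$ and sets

$$x_{k+1}=x_k+s_k,\qquad B_ks_k=-\nabla f(x_k),\qquad B_k=C(x_k)+A_k. \tag{1.2}$$

The update of $A_k$ is based on the secant condition $A_{k+1}s_k=y_k^\sharp$, where $y_k^\sharp$ approximates $G(x_*)s_k$ and $x_*$ is a local minimizer. The main example is nonlinear least squares, with $C(x)$ the Gauss-Newton matrix.

The structured DFP update of Dennis, Gay and Welsch [5] was analyzed by Dennis and Walker [7], and the structured BFGS update by Dennis, Martinez and Tapia [6]. Engels and Martinez [8] treated the convex class $0\le\phi_k\le1$ of the structured Broyden family. Yabe and Yamaki [16], building on Stachurski [15], allowed any bounded sequence $\{\phi_k\}$.

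For unstructured methods, Byrd, Liu and Nocedal [3] studied negative parameters in combination with line searches. Explicit error bounds of the form $(K/k)^{k/2}$ were obtained for the convex class by Rodomanov and Nesterov [14] and by Jin and Mokhtari [12], and for a corrected SR1 method by Ye et al. [17]. Convergence of the matrices was studied by Ge and Powell [9] and by Boggs and Tolle [1].

Updates with a general scale vector go back to Greenstadt [10]. Their classical theory, due to Broyden, Dennis and Moré [2] and developed in [7], requires the scale vector to approach a fixed matrix times the step at a Hölder rate. The proofs in [2], [7] and [16] rest on bounded deterioration: apart from summable terms, a fixed norm of the matrix error does not increase.

In this paper we prove convergence for a class of updates in which that error can grow by a fixed factor in a single step. We also find the exact boundary of the class, namely

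$$(1+\alpha)(1+\alpha+\beta)<2. \tag{1.3}$$

Here $\alpha$ and $\beta$ bound two computable quantities, defined in (2.3), which measure the scale vector and the parameter. The hypotheses on the problem are those of [16], whose convergence theorems correspond to arbitrarily small $\alpha$ and $\beta$. To our knowledge, the result is new also for $C\equiv0$.

Our proof uses the fact that each step is nearly parallel to the preceding secant residual. We measure the matrix error by a weighted determinant at each scale, and then integrate over the scales. Logarithms of determinants were used as potentials in [4] and [14], singular values of the error were used by Griewank [11], and the integral is modelled on the standard representation of Schatten quasi-norms. Our counterexample follows Powell [13] in using quadratics in two variables.

Section 2 describes the updates, and Section 3 contains the lemmas. Section 4 proves that (1.3) is sufficient and necessary, and Section 5 gives applications. We write $\|\ \|$ for the $l_2$ norm and the induced matrix norm. The transpose of a complex vector is taken without conjugation.

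## 2. Structured Rank-Two Family

Put $B_k^\sharp=C(x_{k+1})+A_k$ and $z_k=C(x_{k+1})s_k+y_k^\sharp$. For a scale vector $c_k$ with $c_k^Ts_k\ne0$, define

$$q_k=y_k^\sharp-A_ks_k=z_k-B_k^\sharp s_k,\qquad d_k=q_k-\frac{q_k^Ts_k}{c_k^Ts_k}c_k. \tag{2.1}$$

We consider the update

$$A_{k+1}=A_k+\frac{q_kc_k^T+c_kq_k^T}{c_k^Ts_k}-\frac{q_k^Ts_k}{(c_k^Ts_k)^2}c_kc_k^T+(\phi_k-1)\frac{d_kd_k^T}{s_k^TB_k^\sharp s_k}+Z_k, \tag{2.2}$$

where $\phi_k$ is real and $Z_k$ is a symmetric error matrix. The secant condition holds when $Z_k=0$.

With $Z_k=0$ and $q_k\neq0$, formula (2.2) represents every symmetric secant correction of rank at most two. Indeed, the range of such a correction contains $q_k$ and is not orthogonal to $s_k$, so it can be written as $\mathrm{span}\{q_k,c_k\}$ with $c_k^Ts_k\neq0$. Subtracting the first two correction terms of (2.2) leaves a symmetric matrix that annihilates $s_k$ and has its range in this span. Such a matrix is a multiple of $d_kd_k^T$.

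When $B_k^\sharp$ is positive definite, we set

$$\alpha_k=\left(\frac{(s_k^TB_k^\sharp s_k)(c_k^T(B_k^\sharp)^{-1}c_k)}{(c_k^Ts_k)^2}-1\right)^{1/2},\qquad \beta_k=|\phi_k-1|\left(\frac{d_k^T(B_k^\sharp)^{-1}d_k}{s_k^TB_k^\sharp s_k}\right)^{1/2}. \tag{2.3}$$

Thus $\alpha_k$ is the tangent of the angle between the lines spanned by $(B_k^\sharp)^{-1/2}c_k$ and $(B_k^\sharp)^{1/2}s_k$.

The choice $c_k=z_k$, $Z_k=0$ gives the structured Broyden family of [8] and [16], with BFGS at $\phi_k=0$ and DFP at $\phi_k=1$. In this case

$$\alpha_k=\sqrt{\mu_k},\qquad \beta_k=|\phi_k-1|\sqrt{\mu_k},\qquad \mu_k=\frac{(s_k^TB_k^\sharp s_k)(z_k^T(B_k^\sharp)^{-1}z_k)}{(s_k^Tz_k)^2}-1. \tag{2.4}$$

## 3. Basic Preliminaries

Let $f$ be twice continuously differentiable on an open convex set $D$ containing $x_*$, and let $\sigma_k=\max(\|x_k-x_*\|,\|x_{k+1}-x_*\|)$. We use the following assumptions, in which $\xi$ and $p$ are positive constants. The first three are those of [16].

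**(A1)** For $x,x'\in D$, we have $\|\nabla^2f(x)-\nabla^2f(x_*)\|\le\xi\|x-x_*\|^p$ and $\|C(x)-C(x')\|\le\xi\|x-x'\|^p$.

**(A2)** $\nabla^2f(x_*)$ is positive definite.

**(A3)** $\|y_k^\sharp-G(x_*)s_k\|\le\xi\sigma_k^p\|s_k\|$ whenever $x_k,x_{k+1}\in D$.

**(A4)** Whenever $(x_k,B_k)$ lies in a certain fixed neighborhood of $(x_*,\nabla^2f(x_*))$, we have $c_k^Ts_k\ne0$ and

$$\alpha_k\le\alpha,\qquad \beta_k\le\beta,\qquad \|Z_k\|\le\kappa\|q_k\|/\|s_k\|.$$

We first study an idealized update, and return to the algorithm in Lemma 5. Fix $\alpha'>0$ and $\beta'\ge0$ such that

$$\chi=\tfrac12(1+\alpha')(1+\alpha'+\beta')<1.$$

Then $\alpha'<\sqrt2-1$ and $\alpha'+\beta'<1$.

A *state* is a pair $(E,u)$ consisting of a real symmetric $n\times n$ matrix and a real unit vector. For a state we write $r=Eu$, $a=u^Tr$ and $\rho=\|r\|$. A *model update* of the state is a matrix

$$E^+=E-rc^T-cr^T+acc^T+\theta dd^T,\qquad d=r-ac, \tag{3.1}$$

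where

$$c^Tu=1,\qquad \|c-u\|\le\alpha',\qquad |\theta|\,\|d\|\le\beta'. \tag{3.2}$$

Note that $d^Tu=0$, $\|c\|<1.1$ and $\|E^+-E\|\le6\rho$.

To see where $\chi$ comes from, let $E$ be a nonzero multiple of $ee^T$, where $e$ makes an angle $\omega\in(0,\pi/2)$ with $u$. The largest possible value of $\|E^+\|/\|E\|$ is then

$$(\sin\omega+\alpha'\cos\omega)(\sin\omega+(\alpha'+\beta')\cos\omega).$$

This equals $\chi$ at $\omega=\pi/4$, but exceeds one for $\omega$ near $\pi/2$. We compensate for the growth with a weight. For $0<\vartheta<\pi/4$ and $0\le\omega\le\pi/2$, let

$$W_\vartheta(\omega)=\sin\min(\omega+\vartheta,\pi/2)=\max_{0\le\iota\le\vartheta}\sin(\omega+\iota).$$

**Lemma 1** *Let $e$ and $u$ be unit vectors making an angle $\omega\in[0,\pi/2]$. Suppose that $c^Tu=1$, $\|c-u\|\le\tan\vartheta$ and $g=e-(\cos\omega)c\ne0$. Let $\bar\omega\in[0,\pi/2]$ be the angle between the lines spanned by $e$ and $g$. Then*

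$$\|g\|^2W_\vartheta(\bar\omega)\le\tfrac12(1+\tan\vartheta)^2W_\vartheta(\omega).$$

*Proof.* First,

$$\|g\|\le\|e-(\cos\omega)u\|+\cos\omega\,\|c-u\|\le\frac{\sin(\omega+\vartheta)}{\cos\vartheta}\le\frac{W_\vartheta(\omega)}{\cos\vartheta}. \tag{3.3}$$

Next let $0\le\iota\le\vartheta$. Since $\|g\|\sin(\bar\omega+\iota)=|e^Tg|\sin\iota+\|g\|\sin\bar\omega\cos\iota$, this number equals $g^Tv$ for a unit vector $v$ with $e^Tv=\sin\iota'$, $\iota'=\pm\iota$.

Let $\vartheta'\le\vartheta$ be the angle between $c$ and $u$, so that $\|c\|=1/\cos\vartheta'$. Let $\varphi$ be the angle between $c$ and $-v$. The angle between $e$ and $-v$ is $\pi/2+\iota'$, so the triangle inequality for angles gives $\omega+\varphi\ge\pi/2+\iota'-\vartheta'\ge0$. If $\varphi\le\pi/2$, it follows that

$$2\cos\omega\cos\varphi\le1+\cos(\omega+\varphi)\le1+\sin(\vartheta'-\iota').$$

If $\varphi>\pi/2$, the left side is nonpositive and the final bound still holds. Hence

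$$g^Tv=\sin\iota'+\frac{\cos\omega\cos\varphi}{\cos\vartheta'}\le\frac{1+\sin(\vartheta'+\iota')}{2\cos\vartheta'}\le\frac{1+\sin2\vartheta}{2\cos\vartheta}.$$

Maximize over $\iota$ and multiply by (3.3). Since $1+\sin2\vartheta=(1+\tan\vartheta)^2\cos^2\vartheta$, the result follows. ∎

For $t>0$, define

$$N=(I+iE/t)^{-1},\qquad N^+=(I+iE^+/t)^{-1},\qquad Q=\frac{\det(I+iE^+/t)}{\det(I+iE/t)},$$

and

$$m_0=1-u^TNu,\quad m_1=c^TNu,\quad m_2=c^TNc,\quad S=m_0m_2+m_1^2,\quad h=N(m_0c+m_1u).$$

The matrix $N$ is complex symmetric, with $\|N\|\le1$ and $\|I-N\|\le1$. Therefore $m_0,m_1,m_2,S$ and $h$ are bounded by absolute constants.

**Lemma 2** *For every model update,*

$$Q=S-\theta d^Th,\qquad |Q|\le5. \tag{3.4}$$

*Moreover, there is an absolute constant $K$ such that, for $0<t\le\rho$,*

$$|SQ\,r^TN^+r-a^2m_2Q|\le Kt\rho. \tag{3.5}$$

*Proof.* Put $\zeta=it$ and $\psi=1+\theta a$. Then $N=-\zeta(E-\zeta I)^{-1}$ and $Nr=-\zeta(I-N)u$. With $Y=(r,c)$ we have $E^+=E-Y\Sigma Y^T$, where

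$$\Sigma=\begin{pmatrix}-\theta&\psi\\ \psi&-a\psi\end{pmatrix},\qquad \det\Sigma=-\psi.$$

We also have

$$\Gamma:=Y^T(E-\zeta I)^{-1}Y=\begin{pmatrix}a+\zeta m_0&1-m_1\\1-m_1&-m_2/\zeta\end{pmatrix}.$$

Sylvester's determinant identity gives

$$Q=1-\mathrm{Trace}(\Sigma\Gamma)+\det\Sigma\det\Gamma=S+\theta(aS+\zeta m_0). \tag{3.6}$$

The formula for $Nr$ yields $r^Th=r^TNu=-\zeta m_0$. Since $c^Th=S$, we obtain

$$d^Th=-\zeta m_0-aS,\qquad d^TNu=-\zeta m_0-am_1. \tag{3.7}$$

This proves the identity in (3.4). The bound follows from $|S|\le2\|c\|^2$, $\|h\|\le2\|c\|$ and (3.2).

Now replace $E^+$ by $E^++\epsilon rr^T$. This replaces $\Sigma_{11}$ by $\Sigma_{11}-\epsilon$, and it multiplies $Q$ by $1+\epsilon r^T(E^+-\zeta I)^{-1}r$. Comparing the coefficients of $\epsilon$ in the first equality of (3.6), we find

$$Q\,r^TN^+r=-\zeta(\Gamma_{11}+a\psi\det\Gamma)=\psi a^2m_2-\zeta(a+\zeta m_0)+\zeta a\psi(S+1-2m_1).$$

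Together with (3.6) and $m_0m_2=S-m_1^2$, this gives

$$SQ\,r^TN^+r-a^2m_2Q=\zeta\left\{aS(S-2m_1)-\zeta m_0S+\theta a^2(S-m_1)^2\right\}.$$

By (3.7), $a(S-m_1)=d^T(Nu-h)$. The last term in braces is therefore $O(|\theta|\|d\|^2)=O(\rho)$. The other two are $O(\rho)$ because $|a|\le\rho$ and $t\le\rho$. ∎

Let $\vartheta_1=\arctan\alpha'$, $\vartheta_2=\arctan(\alpha'+\beta')$ and

$$W=(W_{\vartheta_1}W_{\vartheta_2})^{1/2}.$$

This function is continuous and nondecreasing, $W(0)>0$, and $W=1$ on $[\pi/2-\vartheta_1,\pi/2]$. For a state $(E,u)$, define $\omega_t\in[0,\pi/2]$ by $\sin^2\omega_t=|u^TNu|$.

Given $\Lambda\ge2$ and $\eta\ge0$, we call a state $(E',u')$ an *$\eta$-successor* of $(E,u)$ if, for some model update $E^+$,

$$\|E'-E^+\|\le\eta,\qquad \|\rho u'-r\|\le\rho/\Lambda+\eta. \tag{3.8}$$

We write $\omega_t'$ for the angle belonging to $(E',u')$, and put

$$L(t)=\log\frac{|Q|\,W(\omega_t')}{W(\omega_t)}.$$

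**Lemma 3** *There are $\Lambda\ge2$ and $\ell>0$, depending only on $\alpha'$ and $\beta'$, such that the following hold for every state and every $\eta$-successor.*

*(a) $L(t)\le L_0:=\log(5/W(0))$ for all $t>0$.*

*(b) If $t\ge\Lambda\rho$, then $W(\omega_t)=1$ and $L(t)\le6n\rho/t$.*

*(c) If $\Lambda\eta\le t\le\rho/\Lambda$ and no eigenvalue of $E$ has its modulus in $(t/\Lambda,\Lambda t)$, then $L(t)\le-\ell$.*

*Proof.* Part (a) follows from (3.4). For (b), put $\Delta_t(E)=|\det(I+iE/t)|$. Weyl's eigenvalue inequality shows that, for symmetric $X$,

$$\Delta_t(E+X)\le(1+\|X\|/t)^n\Delta_t(E). \tag{3.9}$$

Hence $\log|Q|\le6n\rho/t$. Also $|1-u^TNu|=|u^TNr|/t\le\rho/t\le1/\Lambda$, so $W(\omega_t)=1$ if $\Lambda$ is large. Since $W\le1$, part (b) follows.

We turn to (c). The constants implied by $O(1/\Lambda)$ below depend only on $\alpha'$ and $\beta'$. Let $N_0$ be the spectral projector of $E$ for the eigenvalues of modulus at most $t/\Lambda$. Then

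$$\|N-N_0\|\le1/\Lambda,\qquad \|N_0r\|\le t/\Lambda\le\rho/\Lambda.$$

Since $\|E\|\ge\rho\ge\Lambda t$, we have $N_0\ne I$. So we can write $(I-N_0)u=(\cos\omega)e$, where $\omega\in[0,\pi/2]$ and $e$ is a unit vector with $N_0e=0$.

Let $\bar c$ be the orthogonal projection of $c$ onto $\mathrm{span}\{e\}+\mathrm{range}\,N_0$. This subspace contains $u$, so $\bar c^Tu=1$ and $\|\bar c-u\|\le\alpha'$. The vector $g=e-(\cos\omega)\bar c$ satisfies

$$g^Tu=0,\qquad e^Tg=c^TN_0u,\qquad N_0g=-(\cos\omega)N_0c,\qquad g=(e^Tg)e+N_0g.$$

Replacing $N$ by $N_0$ therefore turns $m_0$ into $\cos^2\omega$, $S$ into $\|g\|^2$, and $h$ into $(e^Tg)u-(\cos\omega)g$. Using (3.4), $d^Tu=0$ and $|a|/\rho\le\cos\omega+1/\Lambda$, we obtain

$$\begin{aligned}
S&=\|g\|^2+O(1/\Lambda), & |Q|&\le\|g\|(\|g\|+\beta'\cos\omega)+O(1/\Lambda),\\
\sin^2\omega_t&=\sin^2\omega+O(1/\Lambda), & a^2|m_2|/\rho^2&\le\|N_0g\|^2+O(1/\Lambda).
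\end{aligned} \tag{3.10}$$

If $|Q|\le W(0)/2$, then $L(t)\le-\log2$. Otherwise, for large $\Lambda$, (3.10) bounds $\|g\|$ and $|S|$ below by a positive constant. Let $\bar\omega$ be the angle between the lines spanned by $e$ and $g$, so that $\sin\bar\omega=\|N_0g\|/\|g\|$. Dividing (3.5) by $\rho^2|SQ|$ gives

$$|r^TN^+r|/\rho^2\le\sin^2\bar\omega+O(1/\Lambda).$$

By (3.8) and the resolvent identity, $\|(I+iE'/t)^{-1}-N^+\|\le\eta/t\le1/\Lambda$ and $\|u'-r/\rho\|\le2/\Lambda$. Consequently

$$\sin^2\omega_t'\le\sin^2\bar\omega+O(1/\Lambda). \tag{3.11}$$

We apply Lemma 1 twice: to $\bar c$ with the angle $\vartheta_1$, and to $\bar c-\beta'g/\|g\|$ with the angle $\vartheta_2$. The second choice replaces $g$ by a parallel vector of length $\|g\|+\beta'\cos\omega$, so $\bar\omega$ is unchanged. The geometric mean of the two inequalities is

$$\|g\|(\|g\|+\beta'\cos\omega)\,W(\bar\omega)\le\chi W(\omega). \tag{3.12}$$

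As a function of $\sin^2\omega$, the weight $W$ is nondecreasing, uniformly continuous and bounded away from zero. Thus (3.10)–(3.12) give $e^{L(t)}\le\chi+o(1)$ uniformly as $\Lambda\to\infty$. For large $\Lambda$, both cases yield (c) with $\ell=-\log((1+\chi)/2)$. ∎

We fix this $\Lambda$. For $0<\gamma\le1/2$, define the potential

$$V(E,u)=\gamma\int_0^\infty\log\big(\Delta_t(E)W(\omega_t)\big)\,t^{\gamma-1}dt.$$

The integral converges absolutely, by Lemma 3(b) and $1\le\Delta_t(E)\le(1+\|E\|/t)^n$.

**Lemma 4** *There are $\gamma\in(0,1/2]$ and $K_1,K_2>0$, depending only on $n$, $\alpha'$ and $\beta'$, such that*

$$K_1\|E\|^\gamma\le V(E,u)\le K_2\|E\|^\gamma \tag{3.13}$$

*for every state, and*

$$V(E',u')\le V(E,u)-K_1\rho^\gamma+K_2\eta^\gamma \tag{3.14}$$

*for every $\eta$-successor.*

*Proof.* By scaling, $\gamma\int_0^\infty\log(1+\lambda/t)t^{\gamma-1}dt=I_\gamma\lambda^\gamma$ for $\lambda\ge0$, where $I_\gamma$ is finite. Hence $V\le nI_\gamma\|E\|^\gamma$. Since $\Delta_t(E)\ge\max(1,\|E\|/t)$, and $W(\omega_t)=1$ for $t\ge\Lambda\|E\|$, we also have

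$$V(E,u)\ge\left(\gamma^{-1}-\Lambda^\gamma|\log W(0)|\right)\|E\|^\gamma.$$

This proves (3.13) for small $\gamma$.

By (3.9),

$$V(E',u')-V(E,u)\le nI_\gamma\eta^\gamma+\gamma\int_0^\infty L(t)t^{\gamma-1}dt.$$

If $\rho=0$, then $L\le0$ by Lemma 3(b), and (3.14) holds. Let $\rho>0$. Denote by $\mathcal X$ the union of $(\rho/\Lambda,\Lambda\rho)$ and the intervals $(|\lambda|/\Lambda,\Lambda|\lambda|)$, where $\lambda$ runs through the nonzero eigenvalues of $E$. Then $\int_{\mathcal X}dt/t\le2(n+1)\log\Lambda$.

On $(0,\Lambda\rho)$, Lemma 3 gives $L(t)\le-\ell$, unless $t\in\mathcal X$ or $t<\Lambda\eta$. In those cases it gives $L(t)\le L_0$. On $[\Lambda\rho,\infty)$ we use part (b). Altogether,

$$\gamma\int_0^\infty L(t)t^{\gamma-1}dt\le(\Lambda\rho)^\gamma\Big[-\ell+2\gamma(n+1)(L_0+\ell)\log\Lambda+12n\gamma\Big]+(L_0+\ell)(\Lambda\eta)^\gamma.$$

For small $\gamma$ the bracket is at most $-\ell/2$, which proves (3.14). ∎

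We now return to the algorithm. Let $M=\nabla^2f(x_*)^{1/2}$, and change variables from $x$ to $M(x-x_*)$. Steps are multiplied by $M$, the vectors $y_k^\sharp,z_k,c_k,q_k,d_k$ are multiplied by $M^{-1}$, and each matrix $X$ becomes $M^{-1}XM^{-1}$. Formulas (1.2), (2.2) and (2.3) are unchanged. The assumptions persist with a new $\xi$, and with $\kappa$ multiplied by the condition number of $\nabla^2f(x_*)$. We may therefore suppose that

$$x_*=0,\qquad \nabla^2f(x_*)=I. \tag{3.15}$$

The iteration stops if $x_k=0$. Otherwise we put

$$E_k=B_k-I,\qquad u_k=s_k/\|s_k\|,\qquad \rho_k=\|E_ku_k\|,\qquad \varepsilon_k=\|x_k\|^p.$$

If it stops at $x_{k+1}$, we let $u_{k+1}$ be any unit vector with $E_ku_k=\rho_ku_{k+1}$.

**Lemma 5** *Assume (A1)–(A4) and (3.15), with $\alpha<\alpha'$, $\beta<\beta'$ and $\kappa\le1$. There are $\delta_*>0$ and $K_3>0$ with the following property. If $0<\|x_k\|\le\delta_*$ and $\|E_k\|\le\delta_*$, then $x_{k+1}$ and $B_{k+1}$ are well defined,*

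$$\|x_{k+1}\|\le\min\{1/2,\ K_3(\rho_k+\varepsilon_k)\}\,\|x_k\|, \tag{3.16}$$

*and $(E_{k+1},u_{k+1})$ is an $\eta_k$-successor of $(E_k,u_k)$, where $\eta_k=\kappa\rho_k+K_3\varepsilon_k$.*

*Proof.* We take $\delta_*$ small enough for (A4) to apply, and reduce it further as needed. Write $u=u_k$ and $r=E_ku_k$.

By (A1), $\nabla f(x)=x+O(\|x\|^{1+p})$. Hence $B_kx_{k+1}=E_kx_k+O(\varepsilon_k\|x_k\|)$, and so $\|x_{k+1}\|\le\|x_k\|/2$. It follows that $\sigma_k=\|x_k\|$ and $1/2\le\|s_k\|/\|x_k\|\le3/2$. Using $\nabla f(x_k)=-B_ks_k$, we get

$$\nabla f(x_{k+1})=x_{k+1}+O(\varepsilon_k\|s_k\|)=-\|s_k\|(r+O(\varepsilon_k)), \tag{3.17}$$

which proves (3.16). Assumptions (A1) and (A3) also give

$$B_k^\sharp=B_k+O(\varepsilon_k),\qquad z_k=s_k+O(\varepsilon_k\|s_k\|),\qquad q_k=-\|s_k\|(r+O(\varepsilon_k)). \tag{3.18}$$

In particular, $B_k^\sharp$ is positive definite and its condition number is close to one.

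Put $c=c_k/(c_k^Tu)$. By (2.3), $1+\|c-u\|^2=\|c\|^2\le(1+\alpha^2)\,\mathrm{cond}(B_k^\sharp)$, so $\|c-u\|\le\alpha'$. By (3.18), the first two correction terms of (2.2) add up to $-rc^T-cr^T+acc^T+O(\varepsilon_k)$.

For the third term, let $J(v)=vv^T/\|v\|$ and $J(0)=0$. This map is positively homogeneous of degree one and smooth away from the origin, so it is Lipschitz continuous. The vector $\tilde d=-d_k/\|s_k\|$ equals $d+O(\varepsilon_k)$, where $d=r-ac$. The third term is $\varpi J(\tilde d)$, with

$$\varpi=\frac{(\phi_k-1)\|\tilde d\|}{u^TB_k^\sharp u},\qquad |\varpi|\le\beta\,\mathrm{cond}(B_k^\sharp)^{1/2}\le\beta'.$$

It therefore equals $\theta dd^T+O(\varepsilon_k)$ for some $\theta$ with $|\theta|\|d\|\le\beta'$. Finally, $\|Z_k\|\le\kappa\rho_k+O(\varepsilon_k)$. This proves the first inequality of (3.8).

That inequality shows that $\|E_{k+1}\|\le1/(2\Lambda)$ if $\delta_*$ is small. The second inequality of (3.8) is trivial if $x_{k+1}=0$ or $\rho_k=0$. Otherwise (3.17) shows that $(I+E_{k+1})u_{k+1}$ is a positive multiple of $r+O(\varepsilon_k)$. Nonzero vectors satisfy $\big\|v/\|v\|-w/\|w\|\big\|\le2\|v-w\|/\|w\|$. Applying this twice gives

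$$\|u_{k+1}-r/\rho_k\|\le2\|E_{k+1}\|+O(\varepsilon_k)/\rho_k,$$

which is the second inequality of (3.8). ∎

## 4. Local and Q-Superlinear Convergence

The first theorem shows that (1.3) is sufficient.

**Theorem 1** *Suppose that (A1)–(A3) hold and that $\alpha,\beta\ge0$ satisfy $(1+\alpha)(1+\alpha+\beta)<2$. There is $\kappa>0$, depending only on $n$, $\alpha$, $\beta$ and the condition number of $\nabla^2f(x_*)$, with the following property.*

*Let the iteration be given by (1.2) and (2.2), with any choices of $c_k$, $\phi_k$ and $Z_k$ that satisfy (A4). For every $\nu\in(0,1)$ there are $\varepsilon,\delta>0$ such that, if*

$$\|x_0-x_*\|\le\varepsilon,\qquad \|B_0-\nabla^2f(x_*)\|\le\delta,$$

*then the iteration is well defined and*

$$\sum_k\frac{\|x_{k+1}-x_*\|}{\|x_k-x_*\|}\le\nu,\qquad \sum_k\|B_{k+1}-B_k\|<\infty. \tag{4.1}$$

*The sums run over the steps taken before reaching $x_*$. In particular, $\|x_{k+1}-x_*\|\le\nu\|x_k-x_*\|$ at every step. Unless the iteration terminates at $x_*$, the convergence is q-superlinear, the matrices $B_k$ converge, and*

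$$\|x_k-x_*\|\le(\nu/k)^k\|x_0-x_*\|\qquad(k\ge1). \tag{4.2}$$

*Proof.* We use the normalization (3.15), which changes the error ratios by at most a constant factor. Choose $\alpha'>\alpha$ and $\beta'>\beta$ with $\chi<1$, and take $\gamma,K_1,K_2$ from Lemma 4. Choose the normalized $\kappa\in(0,1]$ so that $K_2\kappa^\gamma\le K_1/2$. Put

$$\Omega=K_2\delta^\gamma+\frac{K_2K_3^\gamma\,\varepsilon^{p\gamma}}{1-2^{-p\gamma}},$$

and take $\varepsilon,\delta\le\delta_*$ so small that $\Omega\le K_1\delta_*^\gamma$.

We show by induction that

$$\|x_k\|\le2^{-k}\varepsilon,\qquad \|E_k\|\le\delta_*. \tag{4.3}$$

This holds for $k=0$. Suppose that it holds for $k=0,\dots,j$ and that the iteration has not stopped. Write $V_k=V(E_k,u_k)$. Since $\eta_k^\gamma\le(\kappa\rho_k)^\gamma+(K_3\varepsilon_k)^\gamma$, Lemmas 4 and 5 give

$$V_{k+1}+\tfrac12K_1\rho_k^\gamma\le V_k+K_2K_3^\gamma\varepsilon_k^\gamma\qquad(k=0,\dots,j).$$

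Summing and using (3.13), we obtain

$$K_1\|E_{j+1}\|^\gamma+\tfrac12K_1\sum_{k=0}^j\rho_k^\gamma\le\Omega. \tag{4.4}$$

Thus $\|E_{j+1}\|\le\delta_*$. With (3.16), this proves (4.3) for $k=j+1$.

Because $\gamma\le1$, (4.4) gives $\sum_k\rho_k\le(2\Omega/K_1)^{1/\gamma}$. By (3.16),

$$\sum_k\frac{\|x_{k+1}\|}{\|x_k\|}\le K_3\left((2\Omega/K_1)^{1/\gamma}+\frac{\varepsilon^p}{1-2^{-p}}\right).$$

The right side tends to zero with $\varepsilon$ and $\delta$, which proves the first part of (4.1). The second part follows from $\|E_{k+1}-E_k\|\le6\rho_k+\eta_k$. The arithmetic-geometric mean inequality, applied to the first $k$ error ratios, gives (4.2). ∎

Every secant correction has norm at least $\|q_k\|/\|s_k\|$, and those admitted by (A4) have norm at most a constant times this number near the solution. The bound on $Z_k$ thus permits a fixed relative error in each correction. The perturbed update need not have low rank or satisfy the secant condition.

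The next theorem shows that (1.3) cannot be relaxed, even to equality.

**Theorem 2** *Let $n\ge2$, $f(x)=\frac12\|x\|^2$, $C\equiv0$, $y_k^\sharp=s_k$ and $Z_k=0$. In each of the following classes there are runs, with $(x_0,B_0)$ arbitrarily close to $(0,I)$, in which $\|x_{k+1}\|/\|x_k\|$ is a positive constant.*

*(a) The updates with $\alpha_k\le\alpha$ and $\beta_k\le\beta$, for any given $\alpha,\beta\ge0$ such that $(1+\alpha)(1+\alpha+\beta)\ge2$.*

*(b) The Broyden updates, $c_k=z_k$, with a constant parameter $\phi$ of either prescribed sign and $|\phi|\sqrt{\mu_k}=1$.*

*Proof.* It is enough to take $n=2$, since an identity block may be appended to $B_0$. Let $b>0$ and $\lambda=b-1\ne0$. Suppose that $\bar\alpha>-1$ and $\bar\beta\ge0$ satisfy

$$(1+\bar\alpha)(1+\bar\alpha+\bar\beta)=\frac{4b}{1+b}. \tag{4.5}$$

Assume that, in some orthonormal basis, $B_k=\mathrm{diag}(1,b)$ and $x_k=-l\,(1,\sqrt b)^T$ with $l>0$. Then

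$$s_k=l\,(1,b^{-1/2})^T,\qquad x_{k+1}=-l\lambda b^{-1/2}(0,1)^T,\qquad \frac{\|x_{k+1}\|}{\|x_k\|}=\frac{|\lambda|}{\sqrt{b(1+b)}}.$$

Choose

$$c_k=\big(1+\bar\alpha,\ (1-\bar\alpha)\sqrt b\big)^T,\qquad \phi_k=1+\frac{2b\bar\beta}{\lambda(1+\bar\alpha)},$$

and put $g=\frac12(1+\bar\alpha)(-b^{-1/2},1)^T$. We have $c_k^Ts_k=2l$, $s_k^TB_ks_k=2l^2$ and $d_k=-l\lambda b^{-1/2}g$. Substitution in (2.3) and (2.2) gives $\alpha_k=|\bar\alpha|$, $\beta_k=\bar\beta$ and

$$B_{k+1}=I+\lambda\left(1+\frac{\bar\beta}{1+\bar\alpha}\right)gg^T=I+\lambda\frac{gg^T}{\|g\|^2},$$

where the last equality is (4.5).

In the orthonormal basis formed by $s_k/\|s_k\|$ and $g/\|g\|$, we again have $B_{k+1}=\mathrm{diag}(1,b)$. With suitable signs of the basis vectors, $x_{k+1}$ is again a negative multiple of $(1,\sqrt b)^T$. The construction therefore repeats indefinitely with the same error ratio. The initial $l$ is arbitrary, and we may take $b$ arbitrarily close to one.

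For (a), let $1/3<b<1$. The right side of (4.5) then lies in $(1,2)$. By continuity, (4.5) has a solution $(\bar\alpha,\bar\beta)=(t\alpha,t\beta)$ with $0<t<1$.

For (b), take $\bar\alpha=(b-1)/(b+1)$ and $\bar\beta=2/(b+1)$, which satisfy (4.5). Then $c_k$ is parallel to $z_k=s_k$, and

$$\phi_k=\frac{b+1}{b-1},\qquad \sqrt{\mu_k}=\frac{|b-1|}{b+1}.$$

The sign of $\phi_k$ is that of $b-1$. ∎

## 5. Applications

We first specialize Theorem 1 to the structured Broyden family.

**Corollary 1** *Suppose that (A1)–(A3) hold, and take $c_k=z_k$ and $Z_k=0$. Assume that, for constants $\Phi\ge0$ and $0\le\tau<1$,*

$$|\phi_k|\le\Phi+\frac{\tau}{\sqrt{\mu_k}}$$

*whenever $\mu_k>0$. Then the conclusions of Theorem 1 hold. For $n\ge2$, the statement is false with $\tau=1$.*

*Proof.* By (3.18), $s_k^Tz_k>0$ and $\mu_k$ is uniformly small when $(x_k,B_k)$ is near $(x_*,\nabla^2f(x_*))$. By (2.4), $\alpha_k=\sqrt{\mu_k}$ and $\beta_k\le\tau+(\Phi+1)\sqrt{\mu_k}$. Thus (A4) holds with any $\alpha>0$ and $\beta>\tau$, and these can be chosen to satisfy (1.3). The last assertion is Theorem 2(b). ∎

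The case $\tau=0$ contains Theorems 1 and 2 of [16]. Since $\mu_k\to0$, the range admitted for $\tau>0$ expands to the whole real line as the iteration converges.

Next we vary the scale vector.

**Corollary 2** *Suppose that (A1)–(A3) hold, and take $\phi_k=1$ and $Z_k=0$. If the angle between $M^{-1}c_k$ and $Ms_k$ never exceeds a fixed $\vartheta<\pi/8$, then the conclusions of Theorem 1 hold.*

*This applies in particular when $c_k=H_ks_k$, where the $H_k$ are any symmetric positive definite matrices with*

$$\sup_k\ \mathrm{cond}(M^{-1}H_kM^{-1})<\frac{1+\sin(\pi/8)}{1-\sin(\pi/8)}=2.239\ldots$$

*Proof.* Here $\beta_k=0$. For any $\alpha>\tan\vartheta$, we have $\alpha_k\le\alpha$ once $B_k^\sharp$ is close enough to $M^2$. With $\beta=0$, condition (1.3) reads $\alpha<\sqrt2-1=\tan(\pi/8)$, so Theorem 1 applies.

For the second assertion, let $\varkappa$ be the condition number of $M^{-1}H_kM^{-1}$. The Kantorovich inequality bounds the sine of the angle by $(\varkappa-1)/(\varkappa+1)$. ∎

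The constant $\pi/8$ cannot be increased when $n\geq2$. In Theorem 2(a) with $\beta=0$ and $\alpha=\sqrt2-1$, the angle between the lines of $c_k$ and $s_k$ tends to $\pi/8$ as $b\to1$.

The update with $c_k=H_ks_k$ is the least change symmetric secant update in the Frobenius norm weighted by $H_k^{-1/2}$ [10]. Corollary 2 allows this norm to change at every iteration without ever settling down.

Finally, consider the least squares problem $f(x)=\frac12\sum_{j=1}^mF_j(x)^2$. We take

$$C(x)=\sum_j\nabla F_j(x)\nabla F_j(x)^T,\qquad G(x)=\sum_jF_j(x)\nabla^2F_j(x),$$

and, as in [5] and [6],

$$y_k^\sharp=\sum_jF_j(x_{k+1})\big(\nabla F_j(x_{k+1})-\nabla F_j(x_k)\big).$$

**Corollary 3** *Suppose that the Hessians of the $F_j$ are Lipschitz continuous near a local minimizer $x_*$, and that $\nabla^2f(x_*)$ is positive definite. Then Theorem 1 and Corollaries 1 and 2 apply to this choice of $C$ and $y_k^\sharp$.*

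*Proof.* On a small ball about $x_*$, (A1) holds with $p=1$. Moreover, $F_j(x_{k+1})=F_j(x_*)+O(\sigma_k)$ and

$$\nabla F_j(x_{k+1})-\nabla F_j(x_k)=\nabla^2F_j(x_*)s_k+O(\sigma_k\|s_k\|).$$

These give (A3). ∎

## 6. Conclusions

Under the hypotheses of Yabe and Yamaki, and for $n\ge2$, the bounds $\alpha_k\le\alpha$ and $\beta_k\le\beta$ guarantee local q-superlinear convergence of structured rank-two secant methods exactly when $(1+\alpha)(1+\alpha+\beta)<2$. The condition does not depend on the dimension. It admits unbounded Broyden parameters, scale vectors that never align with the secant vector, and small relative errors in the corrections.

The necessity concerns uniform bounds of this form, and a particular rule that violates them may still converge. The PSB update with an ill-conditioned Hessian, covered by [2], is an example. Our constants $\varepsilon$, $\delta$ and $\kappa$ are not explicit and may depend on $n$. The proof also uses the unconstrained step (1.2), so we make no claim for the SQP method considered in [16].
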